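\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fib}[1]{\langle #1\rangle}

\title{What Are the Latents Outside the Square Worth?\\
A Sharp Threshold for Approximating Inception Circuits\\ by Squared Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Inception probabilistic circuit (PC) sums some of its latent variables inside a square and others outside. The outer sums are known to save an exponential factor in size when a distribution must be represented exactly. We ask how much \emph{accuracy} is lost if they are given up and the size is kept polynomial. In R\'enyi divergence of order two, the worst-case loss is exactly one bit for complex squared PCs, $\log_2 3$ bits for real squared PCs, and $\log_2(1+2/m)$ bits for sums of $m$ real squares, independently of the number of variables. A Gaussian sketch comes arbitrarily close to these values. Our main result is that improving on them by any constant requires size $2^{n^{\Omega(1)}}$, on every vtree. We also find the threshold for each higher integer order, and show that complex parameters are worth exactly $\log_2(3/2)$ bits. Among approximations whose likelihood ratio has an exponential tail, the threshold for the log-likelihood lost by complex squared PCs is Euler's constant.
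\end{abstract}

\section{Introduction}

Probabilistic circuits describe distributions by sums and products, arranged so that marginals can be computed exactly \citep{choi}. A central design choice is how to keep the output non-negative. \emph{Monotone} PCs restrict the signs of their weights. \emph{Squared} PCs allow real or complex weights and square the output \citep{loconte24}. \citet{wang} observed that these correspond to summing latent variables outside and inside a square, respectively. Their \emph{Inception PCs} have both kinds of latents, called 1-norm and 2-norm latents.

The theoretical case for 1-norm latents is an exponential separation: some small monotone PCs have no small real squared PC \citep{wang,loconte25}. The proofs rely on the irrationality of square roots of primes, so they do not survive even a slight perturbation of the target. A learned model, however, only approximates its target.

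In this work, we therefore ask: \emph{if every latent has to be summed inside the square, how close can a circuit of reasonable size come to a given Inception PC?} One might expect the error either to vanish or to grow with the number of variables. We find that it does neither. It has an explicit constant threshold, at which the required size jumps from polynomial to $2^{n^{\Omega(1)}}$ (Table~\ref{tbl}).

We make the following contributions:
\begin{itemize}
\item Using tensor sketching, we move all 1-norm latents inside the square at polynomial cost. This multiplies each probability by an approximately chi-square factor (Section~\ref{sec:upper}).
\item We prove that the resulting error is optimal in every R\'enyi divergence of integer order at least two, against circuits of size $2^{n^{\Omega(1)}}$ with any vtree. Under a tail condition, it is also optimal in log-likelihood. The same method gives the exact value of complex parameters (Section~\ref{sec:lower}).
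\item We trace these thresholds to a structural fact. For suitable targets, the likelihood ratio of any small squared circuit behaves, at the level of moments, like the squared length of a linear image of a random unit vector (Section~\ref{sec:structure}).
\end{itemize}
The sketch is a known tool \citep{ahle,ma}, and our main contribution is the matching lower bound. We know of no earlier superpolynomial lower bound for approximating a small Inception PC by squared PCs within a constant divergence.

\begin{table}[t]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Target & Approximation & R\'enyi-2 (bits) & KL, light tails (nats)\\ \midrule
Inception & real squared & $\log_2 3$ & $\gamma+\ln 2\approx1.270$\\
Inception & complex squared & $1$ & $\gamma\approx0.577$\\
Inception & $m$ real squares & $\log_2(1+2/m)$ & $\ln(m/2)-\psi(m/2)$\\
complex squared & real squared & $\log_2(3/2)$ & $\ln 2$\\ \bottomrule
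\end{tabular}
\caption{Thresholds for the total error over all $n$ variables. Any larger constant is achievable in polynomial size. Any smaller constant can require size $2^{n^{\Omega(1)}}$. Here $\gamma$ is Euler's constant and $\psi$ is the digamma function.}
\label{tbl}
\end{table}

\section{Preliminaries}

\paragraph{Notation} The observed variables $\bm V$ are Boolean, and $n=|\bm V|$. Latent variables have finite domains. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

A \emph{vtree} is a rooted binary tree whose leaves are the variables. A \emph{structured circuit} is a DAG whose nodes are assigned to vtree nodes. Input nodes sit at leaves and compute arbitrary functions of one variable. A sum node takes a linear combination of nodes at its own vtree node. A product node multiplies two nodes, one at each child of its vtree node. The \emph{size} is the number of edges. Any smooth, structured-decomposable circuit with univariate inputs can be put in this form with a constant-factor increase in size.

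\begin{definition}[Inception PC; \citealp{wang}]
An Inception PC is a complex structured circuit $f$ over $\bm V\cup\bm U\cup\bm W$. It represents the distribution
\[
p(\bm v)\propto\sum_{\bm u}\Big|\sum_{\bm w}f(\bm v,\bm u,\bm w)\Big|^2 .
\]
The variables $\bm U$ are its 1-norm latents, and $\bm W$ are its 2-norm latents.
\end{definition}

Structured monotone PCs are a special case. The approximating models will be the sums of compatible squares of \citet{loconte25}, with a fixed number of terms.

\begin{definition}[$m$-Square PC]
An $m$-square PC is a tuple $f=(f_1,\dots,f_m)$ of real structured circuits over $\bm V$ with a common vtree. It represents $q(\bm v)\propto|f(\bm v)|^2$, and its size is the sum of their sizes.
\end{definition}

Real squared PCs are the case $m=1$. Complex squared PCs are the case $m=2$, up to a constant factor in size, by taking real and imaginary parts.

\paragraph{Measures of Error} For a target $p$ and an approximation $q$, let $R=q/p$ be the likelihood ratio. Define
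\[
M_j(q\|p)=\E_p[R^j],\qquad \KL(p\|q)=\E_p[-\ln R],
\]
with $M_j=\infty$ if $q$ has mass outside the support of $p$. The R\'enyi divergence of order $j$ is $(j-1)^{-1}\log_2M_j$. In particular, $M_2-1=\E_p[(R-1)^2]$ is the mean squared relative error, or $\chi^2$-divergence. The KL divergence is the loss in expected log-likelihood. We call $q$ \emph{$C$-light} if it is supported within the support of $p$ and $\E_p[e^{R/C}]\le2$.

Let $X_m$ be the average of $m$ independent squared standard Gaussians. Our thresholds are
\[
\mu_j(m)=\E[X_m^j]=\prod_{i=0}^{j-1}\Big(1+\frac{2i}{m}\Big),\qquad
\kappa(m)=\E[-\ln X_m]=\ln\frac m2-\psi\Big(\frac m2\Big)\le\frac2m .
\]

\section{Moving 1-Norm Latents Inside the Square}\label{sec:upper}

Summing $\bm U$ inside the square creates cross terms between different assignments $\bm u$. Random weights cancel these terms in expectation. If the weights come from a Gaussian tensor network on the same vtree, the circuit stays small.

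\begin{theorem}\label{thm:upper}
Fix integers $m\ge1$ and $j\ge2$, and $\eps>0$. There is a constant $C$ with the following property. Let $p$ be given by an Inception PC of size $S$ with $\ell\ge1$ 1-norm latents. Then there are $m$-square PCs $q,q'$ of size at most $C(\ell n)^3S$ such that $q'$ is $C$-light and
\[
M_j(q\|p)\le\mu_j(m)+\eps,\qquad \KL(p\|q')\le\kappa(m)+\eps .
\]
\end{theorem}

All proofs are given in full in Appendix~\ref{apx}. Theorem~\ref{thm:upper} implies that, up to polynomial changes in size, a structured monotone PC never gains more than $1.28$ nats of log-likelihood over real squared PCs.

\section{Expressive Efficiency of Squared Circuits under Approximation}\label{sec:lower}

The construction above ignores the parameters of $p$ and acts linearly on its amplitudes. A general circuit can depend on $p$ in any way and can use a different vtree. Nevertheless, it cannot do better in the worst case.

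\begin{theorem}[Sharp Threshold]\label{thm:main}
Fix integers $m\ge1$ and $j\ge2$, and $\eps>0$. There is a family of distributions $p$, with Inception PCs of size polynomial in $n$, such that every $m$-square PC $q$ satisfying
\[
M_j(q\|p)\le\mu_j(m)-\eps
\]
has size $2^{n^{\Omega(1)}}$.
\end{theorem}
\begin{proof}
(Sketch) The target is a product of factors $|\tau|^2$ on separate blocks of variables, where $\tau\in\R^k$ is a vector of polynomials. A finite divergence forces the approximating circuit $f$ to vanish wherever a factor does. We show that (i) exponentially close to $\tau=0$, we have $f\approx H\tau$ for a matrix $H$ whose moments do not depend on $\tau$; (ii) the moments of $f$ given $\tau$ are so smooth that the resulting formulas persist at inverse-polynomial distances; and (iii) a typical sample has a block at such a distance. In that block the direction of $\tau$ is uniform, and $H$ sees at most $m$ of its $k$ coordinates. For large $k$, those coordinates are nearly Gaussian.
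\end{proof}

Two consequences are immediate. First, the hierarchy in $m$ is strict under approximation: on some targets, $m+1$ squares of polynomial size reach a $\chi^2$-divergence for which $m$ squares need size $2^{n^{\Omega(1)}}$. Second, for each constant $C$, the one-sided guarantee $q\le Cp$ can already require that size. Indeed, it implies $M_j\le C^{j-1}$, which is below $\mu_j(m)-1$ for large $j$.

When the likelihood ratio has a light tail, its moments determine its distribution. This gives the threshold for log-likelihood.

\begin{theorem}[Threshold for Log-Likelihood]\label{thm:kl}
Fix $m\ge1$ and $C,\eps>0$. There is a family of distributions $p$, with Inception PCs of size polynomial in $n$, such that every $C$-light $m$-square PC $q$ with $\KL(p\|q)\le\kappa(m)-\eps$ has size $2^{n^{\Omega(1)}}$.
\end{theorem}

\citet{wang} also compare real and complex parameters empirically. For squared PCs, we can give the worst-case gap exactly.

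\begin{corollary}[Value of Complex Parameters]\label{cor}
Every complex squared PC $p$ has a real squared PC $q$, larger by at most a constant factor, with $M_2(q\|p)\le3/2$. For every $\eps>0$, there are complex squared PCs of polynomial size for which $M_2(q\|p)\le3/2-\eps$ requires real squared PCs of size $2^{n^{\Omega(1)}}$. The corresponding threshold for $\KL(p\|q)$, in the sense of Theorems~\ref{thm:upper} and~\ref{thm:kl}, is $\ln2$.
\end{corollary}

\section{The Likelihood Ratio of a Small Squared Circuit}\label{sec:structure}

We now define the hard distributions and state the property behind all three lower bounds. The integers $k\ge2$, $j\ge2$ and $m\ge1$ are fixed, and the integer $\lambda$ tends to infinity. Constants in asymptotic notation depend only on $k,j,m$. Put
\[
N=\lambda^5,\qquad D=N^2,\qquad Q=2^{\lambda^3}D,\qquad r=D^{-2k-2j-2}.
\]

\paragraph{One Block} A block has three groups of Boolean variables:
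\begin{itemize}
\item bits $z_1,\dots,z_N$;
\item the binary digits of integers $c^{l,+}_{aa'},c^{l,-}_{aa'}\in[0,2^{\lambda^3})$, for $l\in[k]$ and $1\le a<a'\le N$;
\item \emph{shift bits} $\zeta_{l,a}$, for $l\in[k]$ and $1\le a\le\lambda^2$.
\end{itemize}
They determine a vector $\tau\in(-\frac12,\frac12)^k$, whose coordinates are multiples of $1/Q$:
\begin{equation}\label{eq:tau}
\tau_l=\frac1Q\sum_{a<a'}\big(c^{l,+}_{aa'}-c^{l,-}_{aa'}\big)z_az_{a'}+\frac1D\sum_{a=1}^{\lambda^2}2^{-\lambda-a}\zeta_{l,a}.
\end{equation}
Let $p_0\propto|\tau|^2$ be the distribution on a block. The \emph{shell} is the event $\Sigma=\{r\le|\tau|\le2r\}$.

\paragraph{The Target} Let $p_{k,j,\lambda}$ consist of $L=\lceil\lambda/p_0(\Sigma)\rceil$ independent blocks. Lemma~\ref{lem:smooth} will show that $L$, and hence $n$, is polynomial in $\lambda$. Each $\tau_l$ has polynomially many monomials, so it has a structured circuit of polynomial size on any vtree. Give block $\iota$ a 1-norm latent $U_\iota\in[k]$. Then $\prod_\iota\tau_{u_\iota}(\bm v_\iota)$ is an Inception PC of polynomial size for $p_{k,j,\lambda}$.

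\begin{proposition}[Moments of the Likelihood Ratio]\label{prop}
Let $p=p_{k,j,\lambda}$, and let $q$ be an $m$-square PC of size at most $2^\lambda$ with $\Gamma=M_j(q\|p)<\infty$. Let $\omega$ be uniform on the unit sphere of $\R^k$. There is a random matrix $H\in\R^{m\times k}$, independent of $\omega$, such that
\[
\big|\E|H\omega|^{2i}-M_i(q\|p)\big|\le o(1)\,\Gamma\quad(1\le i<j),\qquad
\E|H\omega|^{2j}\le(1+o(1))\,\Gamma .
\]
The $o(1)$ terms are uniform in $q$.
\end{proposition}

Among all such $H$ with $\E|H\omega|^2=1$, the fluctuations of $|H\omega|^2$ are smallest for a scaled orthogonal projection (when $k\ge m$). In that case, $|H\omega|^2$ tends in law to $X_m$ as $k\to\infty$. This is why the lower bounds meet Theorem~\ref{thm:upper}.

\section{Related Work}

Exact separations between non-negative, squared and locally purified tensor networks were given by \citet{glasser}. \citet{loconte24}, \citet{wang} and \citet{loconte25} proved separations for circuits with arbitrary vtrees, and \citet{goncalves} extended the picture to positive unital circuits. The separations of monotone from real squared models rest on the square root rank \citep{fawzi}, whose complex analogue is the phaseless rank \citep{goucha}. For approximate modeling, \citet{leland} separate deterministic from general decomposable circuits. Bounds on the rank or positive semidefinite rank of the target cannot give our results, since they apply to Inception PCs as well.

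Theorem~\ref{thm:upper} uses tree-shaped sketches \citep{ahle} with Gaussian cores \citep{ma}; see \citet{camano} for recent developments. The chi-square law for squared random amplitudes is due to \citet{porter}. The constants $\kappa(1)$ and $\kappa(2)$ also govern the permanent estimators of \citet{barvinok}.

The lower bound borrows three ideas. Averaging a low-rank matrix over the level sets of a suitable function gives an approximately low-degree polynomial, as in \citet{razborov} and \citet{sherstov}. We control the high frequencies by the Cauchy--Schwarz argument of \citet{bns}. Expanding the terms of a sum of squares at a generic zero is central to the work of \citet{scheiderer}. In our setting the domain is discrete and the terms can have arbitrary signs, so there is no derivative to take. We construct a substitute from regularized projections (Step 3 of Lemma~\ref{lem:block}).

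\section{Conclusion}

We have determined how much accuracy squared circuits lose against Inception PCs. In each R\'enyi divergence of integer order at least two, the loss is an explicit constant, and a random sketch is optimal.

Three limitations remain. Our lower bound for log-likelihood assumes light tails, and we do not know whether this can be dropped. Our proofs use the zeros of the target and do not show whether monotone targets attain the same thresholds. Finally, the exponent in $2^{n^{\Omega(1)}}$ is small and depends on $\eps$ and the other fixed parameters.

\appendix
\section{Proofs}\label{apx}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Sum out $\bm W$, and add a binary 1-norm latent that selects the real or imaginary part. After scaling, this gives a real structured circuit $g$ of size $O(S)$ with $p(\bm v)=\sum_{\bm u}g(\bm v,\bm u)^2$.

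\paragraph{Construction} Let $B=c\ell n$, where $c$ is a large integer constant. To each vtree node with a latent in its scope, we attach a vector $s\in\R^B$ that depends on those latents. At a leaf, $s=Ge_u$, where $e_u$ is the indicator vector of the latent's value. If both children have vectors $s',s''$, then $s=G(s'\otimes s'')$. If only one child has a vector, it is copied. Each $G$ is a fresh matrix with independent $\mathcal N(0,1/B)$ entries, and there are at most $4\ell$ of them. Let $G_0\in\R^{m\times B}$ have independent $\mathcal N(0,1/m)$ entries, and define
\[
f(\bm v)=\sum_{\bm u}g(\bm v,\bm u)\,G_0\,s_{\rm root}(\bm u).
\]
To compute $f$, replace each node $g'$ with a latent in its scope by the vector $\sum g's$, where the sum runs over those latents. A sum edge becomes $B$ edges, and a product node becomes $O(B^3)$ edges. Nodes without observed variables become constants and are absorbed into weights. Thus $f$ is an $m$-square PC of size $O(B^3S)$.

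\paragraph{Distribution of the Output} Fix $\bm v$ with $p(\bm v)>0$, and apply the matrices $G$ to the tensor $g(\bm v,\cdot)$ one at a time. Condition on the earlier steps. By the singular value decomposition and rotation invariance, the next step multiplies the squared norm by a convex combination of independent copies of $X_B$. The last matrix $G_0$ acts on a vector, so it contributes an independent copy of $X_m$. Hence
\[
|f(\bm v)|^2=p(\bm v)X_{\bm v}Y_{\bm v},
\]
where $X_{\bm v}\sim X_m$ is independent of $Y_{\bm v}$. By Jensen's inequality,
\[
\E Y_{\bm v}=1,\qquad \E Y_{\bm v}^i\le\mu_i(B)^{4\ell}\le e^{4i^2/(cn)},\qquad \E[-\ln Y_{\bm v}]\le4\ell\kappa(B)\le8/c .
\]
Also $f(\bm v)=0$ whenever $p(\bm v)=0$. Let $Z=\E_p[X_{\bm v}Y_{\bm v}]$, so that $q=|f|^2/Z$ and $\E Z=1$.

\paragraph{Divergences} Since $\E Z^j\ge1$, for large $c$ we have
\[
\E\big[Z^jM_j(q\|p)\big]\le\mu_j(m)e^{4j^2/c}\le(\mu_j(m)+\eps)\,\E Z^j .
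\]
So some outcome has $M_j(q\|p)\le\mu_j(m)+\eps$. Next, $\KL(p\|q)=\ln Z-\E_p\ln(X_{\bm v}Y_{\bm v})$ is non-negative, and its expectation is at most $\kappa(m)+\eps/2$ for large $c$. By Markov's inequality, it is at most $\kappa(m)+\eps$ with probability at least some $\delta=\delta(m,\eps)>0$.

\paragraph{Tails} Choose an integer $i_0$ with $e^{-i_0}\le\delta/4$, and take $c\ge4(1+i_0)$. The moment bound with $i=n+i_0$ gives
\[
\Pr\big[\max\nolimits_{\bm v}Y_{\bm v}>e^2\big]\le2^ne^{-i}\le\delta/4 .
\]
Moreover, $\E\,\E_pe^{X_{\bm v}/4}\le\sqrt2$, and Jensen's inequality gives $\E[Z-1-\ln Z]\le\kappa(m)+\eps$. So there is a constant $C'$ such that $\E_pe^{X_{\bm v}/4}\le C'$ and $Z\ge1/C'$, except with probability $\delta/4$. Some outcome therefore satisfies all of these bounds together with the KL bound. For it, $R\le e^2C'X_{\bm v}$. Another application of Jensen's inequality shows that it is $C$-light for a constant $C$.
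\end{proof}

\subsection{Smoothness of Low-Rank Functions on a Block}

In this subsection and the next, expectations over block variables are uniform unless marked otherwise.

\paragraph{Choosing a Cut} Consider a structured circuit of size $S$ and an edge of its vtree. The output is a sum, over the circuit nodes at the lower end of that edge, of the node times a function of the remaining variables. So the output has rank at most $S$ across the edge. Fixing variables and rescaling preserve this bound.

Call a function $f$ from one block to $\R^m$ \emph{small} if it arises from an $m$-square PC of size at most $2^\lambda$ by fixing the other blocks and rescaling. A tree of maximum degree three with at least two marked leaves has an edge with at least a third of them on each side. Applying this $k$ times, delete $k$ edges of the vtree so that each of the $k+1$ components has at least $3^{-k}N$ of the block's bits $z_a$. For each $l$, at most one component has more than half of the bits $\zeta_{l,\cdot}$. Hence some component $\mathcal K$ has at most half of them for every $l$. We name the variables as follows:
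\begin{itemize}
\item $y$ is the tuple of bits $z_a$ in $\mathcal K$, and $x$ is the tuple of remaining bits $z_a$. Both have length $\Omega(N)$.
\item $s\in\R^k$ is the contribution to \eqref{eq:tau} of the shift bits outside $\mathcal K$. It determines those bits.
\item $\sigma$ consists of all other variables, including all digits of the coefficients $c^{l,\pm}_{aa'}$.
\end{itemize}
Then $\tau=\tau^\circ(\sigma,x,y)+s$. The vector $s$ is uniform on a product set $\mathcal S=\prod_l\mathcal S_l$ with $|\mathcal S_l|\ge2^{\lambda^2/2}$. The gaps in each $\mathcal S_l$ are at least $\rho=2^{-\lambda-\lambda^2}/D\ge1/Q$.

The complement of $\mathcal K$ is a union of at most $k$ disjoint subtrees, each attached by one edge. As a function of their variables, a coordinate of $f$ lies in a fixed tensor product of at most $k$ spaces of dimension at most $2^\lambda$. So for fixed $\sigma$, each coordinate of $f$ has rank at most $2^{k\lambda}$ between $(x,s)$ and $y$.

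\paragraph{Averages over Level Sets} We call $(Q^{-1}\mathbb Z/\mathbb Z)^k$ the \emph{grid}, and write $e(u)=e^{2\pi\mathrm iu}$. For a function $\phi$ on the block and a grid point $t$, define
\[
\fib{\phi}(t)=Q^k\,\E[\phi\,\one_{\tau=t}]=\sum_{\xi}\E[\phi\,e(-\xi\cdot\tau)]\,e(\xi\cdot t).
\]
Here $\xi$ ranges over the integer points of $(-Q/2,Q/2]^k$. A frequency $\xi$ is \emph{high} if some $|\xi_l|\ge D$, and \emph{low} otherwise.

\begin{lemma}\label{lem:high}
If $\xi$ is high and $|\beta(\sigma,y)|\le1$, then $\E_{\sigma,x}\big|\E_y[\beta\,e(-\xi\cdot\tau^\circ)]\big|\le2^{-\Omega(N)}$.
\end{lemma}
\begin{proof}
By two applications of Cauchy--Schwarz, the fourth power of the left side is at most
\[
\E_{\sigma,x,x',y,y'}\;e\big(-\xi\cdot[\tau^\circ(\sigma,x,y)-\tau^\circ(\sigma,x,y')-\tau^\circ(\sigma,x',y)+\tau^\circ(\sigma,x',y')]\big).
\]
Coordinate $l$ of the bracket is $Q^{-1}\sum(c^{l,+}_{aa'}-c^{l,-}_{aa'})(x_a-x'_a)(y_{a'}-y'_{a'})$, summed over the pairs with one bit in $x$ and one in $y$. For $c$ uniform on the integers in $[0,2^{\lambda^3})$, put $\chi(u)=|\E\,e(uc/Q)|^2\in[0,1]$. If $D\le|u|\le Q/2$, summing the geometric series gives
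\[
\chi(u)\le\big(2^{\lambda^3}\sin(\pi|u|/Q)\big)^{-2}\le\big(D/(2|u|)\big)^2\le1/4 .
\]
Let $d_x$ be the Hamming distance between $x$ and $x'$, and define $d_y$ likewise. Averaging over the coefficients gives $\prod_l\chi(\xi_l)^{d_xd_y}\le4^{-d_xd_y}$. The expectation of this is at most $\Pr[d_x=0]+\E\,4^{-d_y}=2^{-\Omega(N)}$.
\end{proof}

Call a real function \emph{simple} if it is a sum of $2^{O(\lambda^2)}$ products $\alpha(\sigma,x,s)\beta(\sigma,y)$, with all factors bounded by $2^{O(\lambda^2)}$. A fixed polynomial in simple functions is simple.

\begin{lemma}\label{lem:smooth}
If $\phi$ is simple, then $\fib\phi$ is within $2^{-\Omega(N)}$, on the grid, of a real trigonometric polynomial whose derivatives of any fixed order $i$ are $O(D^{k+i}\,\E|\phi|)$. Moreover, the density $\nu=\fib1$ satisfies
\[
\nu(0)\ge\tfrac12,\qquad \nu(t)=O(D^k),\qquad \nu(t)=\nu(0)+O(D^{k+1}|t|),
\]
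and $p_0(\Sigma)=\Omega(r^{k+2})$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:high}, the high frequencies contribute at most $Q^k2^{O(\lambda^2)}2^{-\Omega(N)}=2^{-\Omega(N)}$. There are at most $(2D)^k$ low frequencies, each with coefficient at most $\E|\phi|$. This proves the first claim. It also gives the last two estimates for $\nu$, since a non-zero grid point has $|t|\ge1/Q$.

The two sums in \eqref{eq:tau} are independent. The characteristic function of the first is an average of products of values of $\chi$, so it is non-negative. For low $\xi$, the second changes $\xi\cdot\tau$ by at most $k2^{-\lambda}\le1/4$. Thus every low term of $\nu(0)$ has non-negative real part. The term $\xi=0$ equals $1$, so $\nu(0)\ge1/2$. It follows that $\nu\ge1/4$ on the shell, which therefore has uniform measure $\Omega(r^k)$. Since $\E|\tau|^2\le k$, we get $p_0(\Sigma)=\Omega(r^{k+2})$.
\end{proof}

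We also need the fact that a bounded rational function is rarely steep. Let $e_l$ be the $l$-th unit vector, and write $\Delta_lg(t)=Q\,(g(t+e_l/Q)-g(t))$.

\begin{lemma}\label{lem:rational}
Let $g$ be a ratio of real trigonometric polynomials of degree at most $J\ge1$ in each variable, whose denominator has no zero on the grid. Let $\mathcal T=t_0-\mathcal S$ for a grid point $t_0$. If $|g|\le\Lambda$ on all but a fraction $\delta$ of $\mathcal T$, then $|\Delta_lg|\le2\Lambda/\rho$ on all but a fraction $3\delta+O(J2^{-\lambda^2/2})$ of $\mathcal T$.
\end{lemma}
\begin{proof}
Restrict $g$ to a line in direction $l$ through $\mathcal T$. The zeros of the denominator and the isolated zeros of $g''$ divide a period into $O(J)$ open intervals, on each of which $g$ is convex or concave. Suppose that three consecutive points $t^-<t<t^+$ of $\mathcal T$ lie in one interval, and that $|g|\le\Lambda$ at all three. The slope of $g$ over $[t,t+1/Q]$ lies between its slopes over $[t^-,t]$ and $[t,t^+]$. Both are at most $2\Lambda/\rho$ in absolute value. This covers every point on the line, except for $O(J)$ points and at most three more for each point where $|g|>\Lambda$.
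\end{proof}

\subsection{Linearity near the Zeros}

The next lemma is the core of the lower bound.

\begin{lemma}\label{lem:block}
Let $f$ be small and vanish wherever $\tau=0$. Put $R=|f|^2/|\tau|^2$ and $\Gamma_0=\E_{p_0}R^j$. There is a random $H\in\R^{m\times k}$, independent of $\omega$, such that
\begin{align*}
\E|H\omega|^{2i}&=\E_{p_0}[R^i\mid\Sigma]+O(\Gamma_0^{i/j}/D)\qquad(1\le i<j),\\
\E|H\omega|^{2j}&\le\E_{p_0}[R^j\mid\Sigma]+O(\Gamma_0/D).
\end{align*}
\end{lemma}
\begin{proof}
The claim is trivial for $f=0$ and is homogeneous in $f$, so assume $\E|f|^{2j}=1$. Since $|\tau|^2\le k$, we have $\Gamma_0\ge k^{-j}$. It thus suffices to obtain errors $O(1/D)$.

\paragraph{Step 1: Factorization} For each $\sigma$, write
\[
f=A(\sigma,x,s)\,b(\sigma,y),\qquad A\in\R^{m\times d},\quad b\in\R^d,\quad d\le m2^{k\lambda},
\]
where the coordinates of $b$ are orthonormal functions of $y$. Then $\E_y|b|^2=d$ and $\E\|A\|_F^2=\E|f|^2\le1$. Let $T=2^{\lambda^2}$. Replace $b$ by zero where $|b|>T$, and replace $A$ by zero where $\|A\|_F>T$.

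In Steps 2 and 3 we set $A$ to zero on two further sets of $(\sigma,x,s)$. Write $f'=Ab$ for the final product. At every point, $f'$ equals either $f$ or $0$, and we will have
\begin{equation}\label{eq:trunc}
\Pr[f'\ne f]\le2^{-\Omega(\lambda^2)}.
\end{equation}

\paragraph{Step 2: Regularized Projections} Fix $(\sigma,x)$. For a grid point $t$, define the positive semidefinite matrix
\[
K(t)=Q^k\,\E_y[bb^\top\one_{\tau^\circ=t}].
\]
Let $\tilde K$ be its low-frequency part. This is a real symmetric trigonometric polynomial of degree less than $D$ in each variable. Applying Lemma~\ref{lem:high} to each entry and each high frequency gives
\[
\E_{\sigma,x}\max_t\|K(t)-\tilde K(t)\|\le2^{-\Omega(N)}.
\]
By Markov's inequality, the maximum is at most some $\eta=2^{-\Omega(N)}$, except for a fraction $2^{-\Omega(N)}$ of the pairs $(\sigma,x)$. Set $A=0$ for the exceptional pairs. For the others, let $\theta=2^{-\lambda^4}\gg\eta$ and define
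\[
\Pi(t)=\tilde K(t)\big(\tilde K(t)+\theta I\big)^{-1}.
\]
On the grid, the eigenvalues of $\tilde K$ are at least $-\eta$. So the inverse exists there, $\|\Pi\|\le1$, and $\|I-\Pi\|\le2$.

This matrix nearly fixes the vectors $b$ on its own level set. Indeed, $\theta^2u/(u+\theta)^2\le\theta/4$ for $u>-\theta$, and hence
\begin{equation}\label{eq:fix}
Q^k\,\E_y\big[|(I-\Pi(t))b|^2\one_{\tau^\circ=t}\big]
=\operatorname{tr}\big((I-\Pi)K(I-\Pi)\big)\le d(\theta/4+4\eta)\le d\theta .
\end{equation}
On the other hand, $Ab=0$ whenever $\tau^\circ=-s$. Thus $AK(-s)=0$, and
\begin{equation}\label{eq:kill}
\|A\,\Pi(-s)\|\le2T\eta/\theta=2^{-\Omega(N)}.
\end{equation}

\paragraph{Step 3: Most Shifts Are Regular} The matrix function $\Pi$ does not depend on $s$. Its entries satisfy the hypotheses of Lemma~\ref{lem:rational} with $J=O(dD)$, as do those of $\Delta_l\Pi$. Let $\mathcal I=\{0,\dots,2j\}^k$. Apply the lemma twice, starting from $\Lambda=1$ and $\delta=0$, for each entry, each $h\in\mathcal I$ and all $l,l'$. Outside a fraction $O(d^3D2^{-\lambda^2/2})=2^{-\Omega(\lambda^2)}$ of the shifts $s$, we obtain
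\[
\|\Delta_l\Pi(h/Q-s)\|,\ \ \|\Delta_{l'}\Delta_l\Pi(h/Q-s)\|\ \le\ 4d/\rho^2=2^{O(\lambda^2)}
\]
for all $h\in\mathcal I$ and all $l,l'$. Set $A=0$ for the exceptional shifts. This completes the definition of $f'$, and \eqref{eq:trunc} holds. For the remaining shifts, telescoping along lattice paths in $\mathcal I$ gives
\begin{equation}\label{eq:lin}
\Pi(h/Q-s)=\Pi(-s)+\frac1Q\sum_lh_l\,\Delta_l\Pi(-s)+O\big(2^{O(\lambda^2)}/Q^2\big)\qquad(h\in\mathcal I).
\end{equation}

Define $H(\sigma,x,s,y)\in\R^{m\times k}$ to have $l$-th column $A\,\Delta_l\Pi(-s)\,b$, with $H=0$ wherever $A=0$. The factor $A\,\Delta_l\Pi(-s)$ does not depend on $y$, so the entries of $H$ are simple. The entries of $f'$ are simple too.

\paragraph{Step 4: Moments at the Finest Scale} Let $h\in\mathcal I$ and $1\le i\le j$. On the level set $\tau=h/Q$, we have $\tau^\circ=h/Q-s$. By \eqref{eq:kill} and \eqref{eq:lin},
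\[
Qf'=Hh+E_1+E_2,\qquad |E_1|\le2^{O(\lambda^2)}/Q,\qquad E_2=QA\big(I-\Pi(\tau^\circ)\big)b .
\]
All terms are taken to be zero where $A=0$. By \eqref{eq:fix} and Cauchy--Schwarz, $\fib{|E_2|}(h/Q)\le Q^{O(1)}\sqrt\theta$. Every vector in the display is bounded by $Q^{O(1)}$. So removing $E_2$ changes $\fib{|Qf'|^{2i}}(h/Q)$ by at most $Q^{O(1)}\sqrt\theta\le1/Q$. Since $|Hh|\le2^{O(\lambda^2)}$, removing $E_1$ next changes it by at most $2^{O(\lambda^2)}/Q$.

Finally, $|Hh|^{2i}$ is simple. By Lemma~\ref{lem:smooth}, the values of $\fib{|Hh|^{2i}}$ at $h/Q$ and at $0$ differ by at most $2^{O(\lambda^2)}/Q$. Altogether,
\begin{equation}\label{eq:fine}
Q^{2i}\fib{|f'|^{2i}}(h/Q)=P_i(h)+O(Q^{-1/2}),\qquad\text{where}\quad P_i(u)=\nu(0)\,\E\big[|Hu|^{2i}\,\big|\,\tau=0\big].
\end{equation}
Note that $P_i$ is a homogeneous polynomial of degree $2i$ on $\R^k$. The random matrix in the statement will be $H$, evaluated at a uniform point of $\{\tau=0\}$.

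\paragraph{Step 5: Extrapolation} Apply Lemma~\ref{lem:smooth} to $|f'|^{2i}$, whose expectation is at most $1$. Let $F_i$ be the Taylor polynomial of degree $2i$, at zero, of the resulting trigonometric polynomial. Its coefficients are $O(D^{k+2i})$, and on the grid
\[
\fib{|f'|^{2i}}(t)=F_i(t)+O\big(D^{k+2i+1}|t|^{2i+1}+2^{-\Omega(N)}\big).
\]
Comparing with \eqref{eq:fine}, the polynomial $u\mapsto Q^{2i}(F_i-P_i)(u/Q)$ is $O(Q^{-1/2})$ on $\mathcal I$. Its degree is at most $2j$, so interpolation on $\mathcal I$ shows that its coefficients are $O(Q^{-1/2})$. The coefficients of $F_i-P_i$ are no larger, because $F_i-P_i$ has degree at most $2i$. Hence $P_i$ has coefficients $O(D^{k+2j})$. By the choice of $r$, every grid point with $r\le|t|\le2r$ satisfies
\begin{equation}\label{eq:shell}
\fib{|f'|^{2i}}(t)=|t|^{2i}\big(P_i(t/|t|)+O(1/D)\big),\qquad \nu(t)=\nu(0)\big(1+O(D^{-k-2j-1})\big).
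\end{equation}

\paragraph{Step 6: Averaging over the Shell} Let $R'=|f'|^2/|\tau|^2$. With sums over the grid points of the shell, \eqref{eq:shell} gives
\[
\E_{p_0}[R'^{\,i}\mid\Sigma]
=\frac{\sum_t|t|^{2-2i}\fib{|f'|^{2i}}(t)}{\sum_t|t|^2\nu(t)}
=\frac{\sum_t|t|^2P_i(t/|t|)}{\nu(0)\sum_t|t|^2}+O(1/D).
\]
Replacing the last two sums by integrals costs $D^{O(1)}/Q$, since the mesh is $1/Q$ and both $1/r$ and the coefficients of $P_i$ are $D^{O(1)}$. In polar coordinates, the resulting ratio is $\E P_i(\omega)/\nu(0)=\E|H\omega|^{2i}$.

It remains to pass from $R'$ to $R$. For $i=j$, we use $R'\le R$. For $i<j$, note that $\E_{p_0}[R^j\mid\Sigma]\le D^{O(1)}$, while \eqref{eq:trunc} gives $p_0(R'\ne R\mid\Sigma)\le2^{-\Omega(\lambda^2)}$. By H\"older's inequality, the conditional $i$-th moments of $R$ and $R'$ differ by $2^{-\Omega(\lambda^2)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
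Since $\Gamma<\infty$, the circuits defining $q$ vanish whenever some block has $\tau=0$. Fix a block $\iota$ and values $\bm v_{-\iota}$ of the other blocks that have positive probability. As a function of block $\iota$, the ratio $q/p$ has the form treated in Lemma~\ref{lem:block}. Let $\Gamma_0(\iota,\bm v_{-\iota})$ be its $j$-th moment under $p_0$. For each $\iota$, the average of $\Gamma_0$ over $\bm v_{-\iota}\sim p$ is $\Gamma$, and $\Gamma\ge1$.

Draw $\bm v\sim p$, and let $\iota$ be the first block that lies in the shell. Draw $H$ from the distribution that Lemma~\ref{lem:block} gives for $(\iota,\bm v_{-\iota})$. On the event $\mathcal E$ that no block lies in the shell, set $H=0$. By the choice of $L$, we have $p(\mathcal E)\le e^{-\lambda}$.

Given $(\iota,\bm v_{-\iota})$, block $\iota$ has law $p_0(\cdot\mid\Sigma)$. Each such pair occurs with probability at most $p_0(\Sigma)\,p(\bm v_{-\iota})$. The errors in Lemma~\ref{lem:block} therefore add up to
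\[
O\big(L\,p_0(\Sigma)\,\Gamma^{i/j}/D\big)=O(\lambda\Gamma/D)=o(1)\,\Gamma .
\]
This proves the claim with $\E_p[R^i\one_{\mathcal E^c}]$ in place of $M_i$. For $i=j$, that quantity is at most $\Gamma$. For $i<j$, H\"older's inequality gives $\E_p[R^i\one_{\mathcal E}]\le e^{-\lambda/j}\Gamma$.
\end{proof}

\subsection{The Thresholds}

\begin{lemma}\label{lem:sphere}
Let $H\in\R^{m\times k}$ be random and independent of $\omega$, with $0<a=\E|H\omega|^2<\infty$. Then
\[
\E|H\omega|^{2j}\ge a^j\,\frac{\mu_j(m)}{\mu_j(k)},\qquad \E\big[-\ln|H\omega|^2\big]\ge\kappa(m)-\kappa(k)-\ln a .
\]
\end{lemma}
\begin{proof}
Both right sides are convex in $a$, so it suffices to treat a fixed $H\ne0$. Then $a=\|H\|_F^2/k$. A standard Gaussian vector in $\R^k$ can be written as $\sqrt{kX_k}\,\omega$ with independent factors. Hence $kX_k|H\omega|^2$ has the law of $\sum_{i\le m}w_ig_i^2$, where the $g_i$ are independent standard Gaussians and the $w_i$ are the eigenvalues of $HH^\top$. For convex $\varphi$, the quantity $\E\varphi(\sum_iw_ig_i^2)$ is convex and symmetric in $w$. For fixed $\sum_iw_i=ka$, it is therefore smallest when the $w_i$ are equal. This gives
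\[
\E\varphi\big(kX_k|H\omega|^2\big)\ge\E\varphi(kaX_m).
\]
Now take $\varphi(u)=u^j$ and $\varphi(u)=-\ln u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p=p_{k,j,\lambda}$, and let $q$ have size at most $2^\lambda$ with $M_j(q\|p)\le\mu_j(m)$. Since $M_1(q\|p)=1$, Proposition~\ref{prop} gives $\E|H\omega|^2=1+o(1)$. By the same proposition and Lemma~\ref{lem:sphere},
\begin{equation}\label{eq:final}
M_j(q\|p)\ge\mu_j(m)/\mu_j(k)-o(1).
\end{equation}
As $\mu_j(k)\to1$, we can fix $k$ with $\mu_j(m)/\mu_j(k)>\mu_j(m)-\eps$. For large $\lambda$, any $q$ as in the theorem then has size greater than $2^\lambda=2^{n^{\Omega(1)}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Fix $k$. We claim that there is a $j$ such that, for all large $\lambda$, every $C$-light $m$-square PC $q$ of size at most $2^\lambda$ satisfies
\begin{equation}\label{eq:finalkl}
\KL(p_{k,j,\lambda}\|q)>\kappa(m)-\kappa(k)-\eps/2 .
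\end{equation}
The theorem follows by taking $\kappa(k)\le\eps/2$.

Suppose the claim fails. Then for every $j$ there are counterexamples with arbitrarily large $\lambda$. Lightness gives $M_i\le2C^ii!$ for all $i$. So for each $j$ we can pick a counterexample for which the errors in Proposition~\ref{prop} are at most $1/j$. Let $R_j$ be its likelihood ratio, viewed as a random variable under the target, and let $H_j$ be its random matrix.

The expectations of $R_j$ and $\|H_j\|_F^2$ are bounded. Along a subsequence, $R_j$ and $H_j$ therefore converge in law to some $R$ and $H$. For each fixed order, the moments of $R_j$ and $|H_j\omega|^2$ are bounded for large $j$, so they converge to those of the limits. Thus $R$ and $|H\omega|^2$ have mean one and equal moments, bounded by $2C^ii!$. Moments with this growth determine the law, so the two variables have the same law.

Let $\varphi(u)=u-1-\ln u$, a continuous map from $[0,\infty)$ to $[0,\infty]$. The KL divergence of the $j$-th counterexample is $\E\varphi(R_j)$. By Fatou's lemma,
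\[
\E\big[-\ln|H\omega|^2\big]=\E\varphi(R)\le\kappa(m)-\kappa(k)-\eps/2 .
\]
This contradicts Lemma~\ref{lem:sphere}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $k=2$, the target is proportional to $\big|\prod_\iota(\tau_1(\bm v_\iota)+\mathrm i\tau_2(\bm v_\iota))\big|^2$. It is therefore a complex squared PC of polynomial size. The lower bounds are \eqref{eq:final} and \eqref{eq:finalkl} with $m=1$, since $\mu_2(1)/\mu_2(2)=3/2$ and $\kappa(1)-\kappa(2)=\ln2$.

For the upper bounds, let $p=|g|^2$ and put $f=\sqrt2\operatorname{Re}(e^{\mathrm i\vartheta}g)$, with $\vartheta$ a uniform angle. Then $f(\bm v)^2=p(\bm v)X_{\bm v}$, where $X_{\bm v}$ has the law of $2\cos^2\vartheta$. This variable is at most $2$, and it satisfies $\E X_{\bm v}=1$, $\E X_{\bm v}^2=3/2$ and $\E[-\ln X_{\bm v}]=\ln2$. The last two parts of the proof of Theorem~\ref{thm:upper} now apply with $Y_{\bm v}=1$.
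\end{proof}

\end{document}
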